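# The Johnson-Lindenstrauss Transform Almost Always Preserves Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocki, Blum, Datta and Sheffet proved that the Gaussian Johnson-Lindenstrauss (JL) transform, applied after a public shift of the spectrum, is $(\epsilon,\delta)$-differentially private. We show that for rows of bounded norm the same algorithm has a much stronger property. Outside a single event of probability $\delta$, its privacy loss is at most $\epsilon k$ against every database at distance $k$, simultaneously for all databases and all $k$. For $n$ rows and $r$ projections, a shift of order $(r+\log(n/\delta))/\epsilon$ suffices in every dimension, and this order is optimal.

We use this to remove $\delta$ altogether. After a rejection step that rarely changes the output, the transform is $(\epsilon,0)$-differentially private. With probability $1-\nu$ it answers any given directional variance query up to a factor $1\pm\eta$ and an additive error
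$$O\left(\frac{\log(1/\nu)}{\epsilon\eta}+\frac{\sqrt{\log n\,\log(1/\nu)}}{\epsilon}\right),$$
independent of the dimension $d$. We prove that the first term is necessary, so the bound is optimal for $\nu\le 1/n$. In contrast, every purely private algorithm that sees only the covariance matrix has error $\Omega(\min\{n,\sqrt d/\epsilon\})$.

The rejection step takes exponential time in general. For well-conditioned inputs we give a polynomial-time version with the same error.

## 1 Introduction

The Johnson-Lindenstrauss transform [JL84] multiplies the data by a random Gaussian matrix. It is a standard tool in embeddings, numerical linear algebra and nearest-neighbor search, largely because its accuracy does not depend on the dimension. Blocki, Blum, Datta and Sheffet [BBDS12] discovered that it also gives $(\epsilon,\delta)$-differential privacy, again at a dimension-free cost. This paper shows that the cost stays dimension-free under *pure* differential privacy, where $\delta=0$.

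Suppose a curator holds an $n\times d$ matrix $A$ with one row per individual, each of norm at most $1$. She publishes one summary, from which users estimate the directional variance $\|Ax\|^2$ for unit vectors $x$ that she does not know in advance. With $\delta>0$, the error of each answer can be independent of $d$. With $\delta=0$, the best algorithms for releasing a covariance matrix [dN25, dNM26] have error of order $\sqrt d/\epsilon$ in a fixed direction. As we will see, no algorithm that works from $A^TA$ alone can do substantially better.

Our main theorem exchanges two quantifiers in the privacy theorem of [BBDS12]. That theorem says that *for each* neighbor $A'$ of the input, *with high probability* the output is nearly as likely under $A'$ as under $A$. We prove that *with high probability*, *for all* databases $A'$, the likelihood ratio is at most $e^{\epsilon\cdot\mathrm{dist}(A,A')}$ (Theorem 3.1). Thus $A'$ may be far from $A$, and may be chosen after the output is seen. Suppressing the rare exceptional outputs then gives a purely private algorithm with the error stated in the abstract (Theorems 4.1 and 4.2). For every $\delta\le 1/n$, this error is asymptotically smaller than the one [BBDS12] obtains with $(\epsilon,\delta)$-privacy.

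There is one difference in the model. In [BBDS12], rows are unbounded and an individual may move her row by one unit. Here rows are bounded, and an individual may insert or delete her row. Some bound is unavoidable when $\delta=0$. For rows of norm $B$ our error scales as $B^2$, and Theorem 4.4 shows that this is optimal even if only unit moves are protected.

**Our technique.** Start with $d=r=1$ and a database of $k$ ones. With shift $w^2$, the transform outputs $y=g\sqrt{w^2+k}$ for a standard Gaussian $g$. Inserting $j$ ones lowers the log-likelihood of $y$ by at most $j/(2w^2)$, whatever $y$ is. Deleting $j$ ones lowers it by at most
$$\frac{y^2}{2}\left(\frac1{w^2+k-j}-\frac1{w^2+k}\right)\le \frac{jg^2}{2w^2}.$$
So the single event $g^2\le2\epsilon w^2$ handles every $j$.

In high dimension insertions remain harmless, but there are $2^n$ different deletions. A union bound fails: as the example shows, deleting a huge set can cause a violation with probability $e^{-\Theta(\epsilon w^2)}$, regardless of its size. We therefore count witnesses instead of sets. A harmful deletion is witnessed by a direction on which the deleted rows are large and most other rows are small. We describe the witness by a short list of rows, from coarse scales to fine ones. The length of the list is charged to the squared norm of the witness, which the shift penalizes.

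**Organization.** Section 2 fixes notation. Section 3 proves the main theorem. Section 4 gives the purely private algorithms, the lower bounds and a comparison with other methods. Section 5 lists open problems, and Appendix A proves three auxiliary facts.

### 1.1 Related Work

Differential privacy was defined by Dwork et al. [DMNS06]. The closest work to ours is [BBDS12], whose analysis of graphs already notes that one of the two likelihood bounds holds for every output. For bounded rows, Sheffet [She19] showed that a shift of $O((\sqrt{r\log(1/\delta)}+\log(1/\delta))/\epsilon)$ gives $(\epsilon,\delta)$-privacy, and Lev et al. [LSS+25] gave a Rényi analysis. These works compare the input with one fixed neighbor. For the other application in [BBDS12], cut queries, near-optimal algorithms for all cuts are now known [EKK+26, LM26]. We claim no new error bound for cuts.

Dwork et al. [DTTZ14] release a covariance matrix by adding Gaussian noise. Under pure privacy, the problem was studied by Nikolov [Nik23] and by d'Orsi and Novikov [dN25]. It was settled for all Schatten norms by d'Orsi, Novikov and McKelvie [dNM26]. Generic conversions from approximate to pure privacy [LWMW25] need $\log(1/\delta)$ to grow with the dimension of the output.

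We borrow several ideas. The rejection rule is a one-sided form of the extension formula of Borgs et al. [BCSZ18]. Describing a linear function by perceptron updates follows Zhang [Zha02], and sharing one norm budget among all scales is in the spirit of Talagrand's ellipsoid theorem [Tal14]. Fact 2.2 is an offset complexity bound of the kind used in [LRS15]. Convex relaxations of private scores appear in [HKM22, CSS26]. Theorem 4.4 is a packing argument [HT10], with a block embedding like that of [dNM26].

## 2 Basic Definitions, Preliminaries and Notations

**Privacy and utility.** A database $A$ is a finite multiset of vectors $a_i\in\mathbb R^d$, viewed as the rows of a matrix. Unless stated otherwise, $\|a_i\|\le1$. We write $A-R$ for $A$ without the rows indexed by $R$. The least number of insertions and deletions that turn $A$ into $A'$ is $\mathrm{dist}(A,A')$.

An algorithm is *$(\epsilon,\delta)$-differentially private* if
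$$\Pr[\mathsf{ALG}(A)\in\mathcal S]\le e^\epsilon\Pr[\mathsf{ALG}(A')\in\mathcal S]+\delta$$
for all events $\mathcal S$ whenever $\mathrm{dist}(A,A')=1$. If $\delta=0$ we call it *$\epsilon$-private*. Throughout, $\epsilon\le1$ and $\delta,\eta,\nu\le1/2$. The number $n$ is a public upper bound on the number of rows.

Let $\Phi_A(x)=\|Ax\|^2$. Following [BBDS12], a published summary with estimates $\hat\Phi$ is an *$(\eta,\tau,\nu)$-approximation* if for every input $A$ and every unit $x$,
$$\Pr\left[|\hat\Phi(x)-\Phi_A(x)|\le\eta\Phi_A(x)+\tau\right]\ge1-\nu .$$
Algorithms use real arithmetic and exact Gaussian samples. Their running time is not part of their output.

**Some linear algebra.** For matrices, $\langle X,Z\rangle=\mathrm{tr}(XZ^T)$ and $\|X\|_F^2=\langle X,X\rangle$. Given $w>0$ and $Y\in\mathbb R^{r\times d}$, define
$$C_A=A^TA+w^2I,\qquad q_A(Y)=\mathrm{tr}(YC_A^{-1}Y^T)=\max_{Z\in\mathbb R^{r\times d}}\left\{2\langle Y,Z\rangle-\mathrm{tr}(ZC_AZ^T)\right\}.\tag{1}$$
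Inserting a row $a$ cannot increase $q_A(Y)$, and it multiplies $\det C_A$ by $1+a^TC_A^{-1}a\le1+w^{-2}$.

**Gaussian distribution.** A matrix with $r$ independent $\mathcal N(0,C_A)$ rows has density
$$p_A(Y)=(2\pi)^{-rd/2}(\det C_A)^{-r/2}e^{-q_A(Y)/2}.$$
We use the JL lemma in the following form: if $g\sim\mathcal N(0,I_r)$ and $0<\gamma\le1$, then $\Pr[\,|\|g\|^2-r|>\gamma r]\le2e^{-\gamma^2r/8}$.

We also use Anderson's inequality [And55]. If $t$ and $g$ are centered Gaussian vectors with $\mathrm{Cov}(t)\preceq\mathrm{Cov}(g)$, then $\Pr[t\in\mathcal K]\ge\Pr[g\in\mathcal K]$ for every closed convex set $\mathcal K=-\mathcal K$.

In the next two facts, $g$ is a standard Gaussian vector and $s>0$.

**Fact 2.1.** *If $0\preceq N\preceq I$, then $g^TNg\le2\,\mathrm{tr}N+4s$ with probability at least $1-e^{-s}$.*

**Fact 2.2.** *Fix a matrix $\Gamma$, a vector $z_0$ and $\lambda,\mu>0$. With probability at least $1-2e^{-s}$,*
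$$\max_z\left\{2\langle g,\Gamma z\rangle-\mu\|\Gamma z\|^2-\lambda\|z-z_0\|^2\right\}\le\frac{2\|\Gamma\|_F^2}{\lambda}+\frac{6s}{\mu}.$$

**Random rotations.** The lower bounds use concentration on $SO(d)$, $d\ge3$ [GM83; Mec19, Chapter 5]. If a set has Haar measure at least $1/2$, then the rotations at Frobenius distance more than $s$ from it have measure at most $2e^{-c_0ds^2}$. Here $c_0\in(0,1]$ is an absolute constant.

**Fact 2.3.** *Let $(P_O)_{O\in SO(d)}$ be distributions on a countable set such that $P_O\le e^{b+2\sqrt d\|O-O'\|_F}P_{O'}$ for all $O,O'$. Let $\bar P=\mathbb E_OP_O$ for Haar-distributed $O$. There is an absolute constant $K$ such that for every measurable family of events $\mathcal E_O$,*
$$\left(\mathbb E_OP_O(\mathcal E_O)\right)^2\le Ke^{2b}\,\mathbb E_O\bar P(\mathcal E_O).$$

## 3 Publishing a Sketch

### 3.1 The Johnson-Lindenstrauss Algorithm

> **Algorithm 1: Outputting a sketch**
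>
> **Input:** A database $A$ and parameters $r,w$.
>
> 1. Draw a matrix $M$ with $r$ rows and independent $\mathcal N(0,1)$ entries.
> 2. Return $Y=M\begin{pmatrix}A\\ wI_d\end{pmatrix}$.

The output has density $p_A$. This is the distribution of the sketch in Algorithm 3 of [BBDS12], apart from the centering step, which we treat in Section 4.1. Put
$$L=3\left(r+\ln(2n/\delta)\right).$$

**Theorem 3.1.** *Let $A$ have at most $n$ rows and let $w^2\ge5000L/\epsilon$. With probability at least $1-\delta$, the output $Y$ of Algorithm 1 satisfies*
$$p_A(Y)\le e^{\epsilon\cdot\mathrm{dist}(A,A')}\,p_{A'}(Y)\qquad\text{for every database }A'.$$

**Comment.** In particular, if $\mathrm{dist}(A,A')=k$ then $\Pr[\mathsf{ALG}(A)\in\mathcal S]\le e^{\epsilon k}\Pr[\mathsf{ALG}(A')\in\mathcal S]+\delta$, with the same $\delta$ for all $k$. From $(\epsilon,\delta)$-privacy alone, the additive term would grow exponentially with $k$.

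Zero rows have no effect, so we assume that $A$ has exactly $n$ rows. The theorem reduces to a statement about deletions.

**Claim 3.2.** *Under the assumptions of Theorem 3.1, with probability at least $1-\delta$,*
$$q_{A-R}(Y)-q_A(Y)\le2\epsilon|R|\qquad\text{for every }R\subseteq[n].$$

*Proof of Theorem 3.1 from Claim 3.2.* Let $A'$ be obtained by deleting $R$ and inserting $k$ rows, with $|R|+k=\mathrm{dist}(A,A')$. Then $q_{A'}\le q_{A-R}$ and $\det C_{A'}\le(1+w^{-2})^k\det C_A$. Hence
$$\ln\frac{p_A(Y)}{p_{A'}(Y)}\le\frac{rk}{2w^2}+\frac{q_{A-R}(Y)-q_A(Y)}2\le\epsilon(k+|R|).\qquad\square$$

The next lemma replaces the union bound over $R$. Write $\alpha=\sqrt\epsilon$ and $\mathcal X=\{X\in\mathbb R^{r\times d}:\|X\|_F\le n\alpha\}$.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, there are deterministic sets $S(X)\subseteq[n]$, for $X\in\mathcal X$, with the following properties.*

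1. *If $i\in S(X)$ then $\|Xa_i\|\ge\alpha$. If $i\notin S(X)$ then $\|Xa_i\|\le3\alpha$.*
2. *Let $g_1,\dots,g_n$ be independent $\mathcal N(0,I_r)$ vectors. With probability at least $1-\delta/2$,*
$$2\Big|\sum_{i\in S(X)}\langle g_i,Xa_i\rangle\Big|\le w^2\|X\|_F^2+\frac\epsilon2|S(X)|\qquad\text{for all }X\in\mathcal X.\tag{2}$$

*Proof.* **Stage 1: describing $X$.** Let $\mathcal V$ be a $1$-net of the unit sphere of $\mathbb R^r$, consisting of at most $3^r$ unit vectors. For every $u\in\mathbb R^r$, some $v\in\mathcal V$ has $\langle u,v\rangle\ge\|u\|/2$. Put $\alpha_j=2^j\alpha$.

Start with $\hat X=0$ and go through the levels $j=n-1,\dots,0$. At level $j$, repeat the following step as long as some $i$ has $\|(X-\hat X)a_i\|>\alpha_j$. Take the first such $i$ and the first $v\in\mathcal V$ with $v^T(X-\hat X)a_i\ge\alpha_j/2$. Record the triple $(j,i,v)$ and set
$$\hat X\leftarrow\hat X+\tfrac{\alpha_j}2\,va_i^T.$$
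A step at level $j$ decreases $\|X-\hat X\|_F^2$ by at least $\alpha_j^2/2-\alpha_j^2/4=\alpha_j^2/4$, so the procedure ends. Let $m_j$ be the number of steps taken at levels $j$ and above. Since $\sum_{j\le l}\alpha_j^2\le\frac43\alpha_l^2$, we get
$$\sum_jm_j\alpha_j^2\le\tfrac{16}3\|X\|_F^2.\tag{3}$$

Let $\hat X_j$ be the matrix at the end of level $j$, so that $\|(X-\hat X_j)a_i\|\le\alpha_j$ for all $i$. Define disjoint blocks, from the top level down, by
$$S_j=\{i:\|\hat X_ja_i\|\ge2\alpha_j\}\setminus\bigcup_{l>j}S_l,\qquad S(X)=\bigcup_jS_j .$$
A row outside $\bigcup_{l\ge j}S_l$ has $\|Xa_i\|\le3\alpha_j$. It follows that
$$\alpha_j\le\|Xa_i\|\le6\alpha_j\qquad\text{for }i\in S_j.\tag{4}$$
At the top level, the upper bound holds because $\|X\|_F\le n\alpha\le\alpha_{n-1}$. This proves property 1.

**Stage 2: adding one block.** Set $\lambda=w^2/2$ and $\mu_j=64L/(w^2\alpha_j^2)$. Define
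$$\Psi_j(Z)=-\lambda\|Z\|_F^2+\sum_{l\ge j}\sum_{i\in S_l}\left(2\langle g_i,Za_i\rangle-\mu_l\|Za_i\|^2\right).$$
Let $Q_j$ be the maximum of $\Psi_j$, attained at $Z_j$. In particular $Q_n=0$. The blocks $S_l$ with $l\ge j$ depend on $X$ only through the list of the $m_j$ triples recorded at levels $j$ and above.

Fix $j$ and one such list. By strong concavity, $\Psi_{j+1}(Z)\le Q_{j+1}-\lambda\|Z-Z_{j+1}\|_F^2$. Therefore
$$Q_j-Q_{j+1}\le\max_Z\Big\{\sum_{i\in S_j}\left(2\langle g_i,Za_i\rangle-\mu_j\|Za_i\|^2\right)-\lambda\|Z-Z_{j+1}\|_F^2\Big\}.$$
The blocks are disjoint, so $Z_{j+1}$ is independent of $(g_i)_{i\in S_j}$. Condition on $Z_{j+1}$ and apply Fact 2.2 with $s=m_jL$ to the linear map $\Gamma:Z\mapsto(Za_i)_{i\in S_j}$, for which $\|\Gamma\|_F^2\le r|S_j|$. Except with probability $2e^{-m_jL}$,
$$Q_j-Q_{j+1}\le\frac{4r|S_j|}{w^2}+\frac3{32}w^2m_j\alpha_j^2.\tag{5}$$
If $m_j=0$, then $S_j$ is empty and (5) always holds.

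For each $m\ge1$, the number of choices of $j$ and a list of length $m$ is at most $n(n^23^r)^m\le(n^33^r)^m$. Also $n^33^re^{-L}\le\delta/50$. So (5) holds for all levels and all lists, except with probability $2\sum_{m\ge1}(\delta/50)^m\le\delta/4$.

**Stage 3: summing the blocks.** On this event, take any $X\in\mathcal X$ and write $S=S(X)$. Summing (5) and using (3),
$$\Psi_0(X)\le Q_0\le\frac{4r|S|}{w^2}+\frac{w^2}2\|X\|_F^2 .$$
By (4), each $i\in S_j$ has $\mu_j\|Xa_i\|^2\le2304L/w^2$. The definition of $\Psi_0$ now gives
$$2\sum_{i\in S}\langle g_i,Xa_i\rangle\le w^2\|X\|_F^2+\frac{2304L+4r}{w^2}|S|\le w^2\|X\|_F^2+\frac\epsilon2|S|.$$
The same argument for $(-g_i)$ completes the proof of (2). $\square$

*Proof of Claim 3.2.* Put $Z_*=YC_A^{-1}$, $t_i=Z_*a_i$ and $\ell_i=a_i^TC_A^{-1}a_i\le w^{-2}$. The vector $(t_1,\dots,t_n)$ is a centered Gaussian with covariance $(AC_A^{-1}A^T)\otimes I_r\preceq I$.

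The tuples $(g_i)$ satisfying (2) form an intersection of symmetric slabs. By Anderson's inequality, (2) holds with $t_i$ in place of $g_i$ with probability at least $1-\delta/2$. By Fact 2.1, except with probability $ne^{-L}\le\delta/2$,
$$\|t_i\|^2\le(2r+4L)\ell_i\le5L\ell_i\qquad\text{for all }i.\tag{6}$$
Assume that both events occur. In particular $\|t_i\|\le\alpha/4$ for all $i$.

Fix $R$. Substituting $Z=Z_*+X$ in formula (1) for $A-R$ gives
$$q_{A-R}(Y)-q_A(Y)=\max_X\Big\{\sum_{i\in R}\left(\|t_i\|^2+2\langle t_i,Xa_i\rangle\right)-\sum_{i\notin R}\|Xa_i\|^2-w^2\|X\|_F^2\Big\}.\tag{7}$$
Let $X$ be the maximizer. Comparing it with $X=0$ shows that $w^2\|X\|_F^2\le\frac{n\alpha}2\|X\|_F$, so $X\in\mathcal X$. Write $u_i=Xa_i$ and $S=S(X)$. By (2),
$$-w^2\|X\|_F^2\le\sum_{i\in S}\left(\epsilon/2-2\langle t_i,u_i\rangle\right).$$
Insert this into (7), collect the terms of each row, and use property 1 of Lemma 3.3.

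- A row in $R\cap S$ contributes $\|t_i\|^2+\epsilon/2\le2\epsilon$.
- A row in $R\setminus S$ contributes at most $\epsilon/16+2\cdot\frac\alpha4\cdot3\alpha\le2\epsilon$.
- A row in $S\setminus R$ contributes at most $\alpha^2/2+\alpha\|u_i\|/2-\|u_i\|^2\le0$.
- Any other row contributes $-\|u_i\|^2\le0$.

The total is at most $2\epsilon|R|$. $\square$

### 3.2 Discussion

**The shift is optimal.** Suppose the conclusion of Theorem 3.1 holds for the rows $e_1,\dots,e_n$ in dimension $d>n+r$. Inserting a unit row orthogonal to the rows of both $A$ and $Y$ gives a privacy loss of $\frac r2\ln(1+w^{-2})$. This must be at most $\epsilon$, so $w^2\ge r/(7\epsilon)$.

Deleting $e_i$ gives a loss of $\xi_i/(2w^2)-\frac r2\ln(1+w^{-2})$, where the $\xi_i=\|Ye_i\|^2/(1+w^2)$ are independent $\chi^2_r$ variables. So $\max_i\xi_i\le4\epsilon w^2$ with probability at least $1-\delta$, which forces $\Pr[\chi_1^2>4\epsilon w^2]\le2\delta/n$. Together, the two bounds give $w^2=\Omega(L/\epsilon)$.

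**Graphs.** Theorem 3.1 also covers the Laplacian algorithm of [BBDS12]. On the subspace orthogonal to the all-ones vector, the complete graph added there is a multiple of the identity, and each edge is a row of norm at most $\sqrt2$.

## 4 Publishing a Covariance Matrix with $\delta=0$

### 4.1 The Algorithm

Define the score
$$V_A(Y)=\max_R\left\{\tfrac12q_{A-R}(Y)-\epsilon|R|\right\}\ \ge\ \tfrac12q_A(Y).$$

> **Algorithm 2: Outputting a covariance matrix with pure privacy**
>
> **Input:** A database $A$ and parameters $n,\epsilon,\eta,\nu$.
>
> 1. Set $r=\lceil\max\{8\ln(4/\nu)/\eta^2,\ \ln(4n)\}\rceil$ and $w^2=30000\,r/\epsilon$.
> 2. Draw $Y$ by Algorithm 1.
> 3. Accept $Y$ with probability $\exp\left(\frac12q_A(Y)-V_A(Y)\right)$. Otherwise go back to step 2.
> 4. Return $\tilde C=\frac1rY^TY$.
>
> A user estimates $\Phi_A(x)$ by $\hat\Phi(x)=x^T\tilde Cx-w^2$.

**Theorem 4.1.** *Algorithm 2 is $\epsilon$-private, for any public choice of $r$ and $w$. If $A$ has at most $n$ rows and $w^2\ge5000L/\epsilon$, the accepted sketch is within total variation distance $\delta$ of the output of Algorithm 1.*

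**Theorem 4.2.** *In every dimension $d$, on inputs with at most $n$ rows, Algorithm 2 is an $(\eta,\tau,\nu)$-approximation with $\tau=O(\tau_0)$, where*
$$\tau_0=\frac{\ln(4/\nu)}{\epsilon\eta}+\frac{\sqrt{\ln(4n)\ln(4/\nu)}}\epsilon .$$

*Proof of Theorem 4.2.* Take $\delta=1/2$. Then $L\le6r$, so Claim 3.2 applies, and its conclusion says exactly that $V_A(Y)=\frac12q_A(Y)$. Each round therefore accepts with probability at least $1/2$, and the accepted sketch has density at most $2p_A$.

Let $\gamma=\sqrt{8\ln(4/\nu)/r}\le\eta$. Under $p_A$ we have $Yx\sim\mathcal N(0,(\Phi_A(x)+w^2)I_r)$. By the JL lemma, the inequality
$$|\hat\Phi(x)-\Phi_A(x)|\le\gamma\,(\Phi_A(x)+w^2)$$
fails with probability at most $\nu/2$ under $p_A$, and hence at most $\nu$ for the accepted sketch. Finally, $\gamma w^2=O(\sqrt{r\ln(4/\nu)}/\epsilon)=O(\tau_0)$. $\square$

*Proof of Theorem 4.1.* The accepted sketch has density proportional to $e^{-V_A}$. Let $A^+$ be $A$ with one more row. In the maximum defining $V_{A^+}$, the sets containing the new row give exactly $V_A-\epsilon$. The other sets give at most $V_A$, because an insertion cannot increase $q$. Hence
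$$e^{-V_A}\le e^{-V_{A^+}}\le e^\epsilon e^{-V_A}$$
pointwise. The normalizing integrals satisfy the same inequalities, so the ratio of the two densities lies in $[e^{-\epsilon},e^\epsilon]$. For the second statement, Claim 3.2 shows that the first sample is accepted with probability at least $1-\delta$. $\square$

**Comment.** For rows of norm at most $B$, rescaling gives $\tau=O(B^2\tau_0)$. Centering costs only a constant factor. Suppose there are exactly $n$ rows, with mean $\bar a$, and that neighbors differ by replacing one row. The rows $(a_i-a_j)/2$ for $i<j$ have Gram matrix $\frac n4\sum_i(a_i-\bar a)(a_i-\bar a)^T$. One replacement moves this new database by distance less than $2n$. So we run Algorithm 2 on it with parameter $\epsilon/(2n)$ and multiply the answers by $4/n$.

**Corollary.** Let $k(a,x)$ be the Gaussian kernel $e^{-\|a-x\|^2}$, or the exponential kernel $e^{-\|a-x\|}$, on any public finite subset of a Euclidean space. Since $\sqrt k$ is positive semidefinite with unit diagonal, $k(a,x)=\langle\phi(a),\phi(x)\rangle^2$ for some unit vectors $\phi(\cdot)$. Algorithm 2 thus publishes an $\epsilon$-private $(\eta,O(\tau_0),\nu)$-approximation of the kernel sum $\sum_ik(a_i,x)$. The error depends on neither the dimension nor the size of the domain. For comparison, the efficient purely private method of [WNM23] for the Gaussian kernel has additive error $O(\sqrt{n/\epsilon})$ at constant $\nu$, with no multiplicative error.

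### 4.2 A Polynomial-Time Version

Evaluating $V_A$ directly takes exponential time. A convex relaxation suffices when the spectrum is not too spread out. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and the least *nonzero* singular values of $A$.

**Theorem 4.3.** *Let $\kappa\ge1$, let $r$ be as in Algorithm 2, and let $w^2=30\kappa r/\epsilon$. There is an algorithm that is $3\epsilon$-private on all inputs and has the following guarantee. On inputs with at most $n$ rows and $\sigma_{\max}^2\le\kappa(\sigma_{\min}^2+w^2)$, it runs in expected polynomial time and is an $(\eta,O(\kappa\tau_0),3\nu)$-approximation.*

If $\sigma_{\max}/\sigma_{\min}=O(1)$, this matches Theorem 4.2, whatever the unknown row space is. Given only a public bound $\sigma\ge\sigma_{\max}$, the choice $\kappa=\max\{1,\sigma\sqrt{\epsilon/r}\}$ gives error $O(\tau_0+\sigma\sqrt{\ln(4/\nu)/\epsilon})$.

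*Proof.* For $u\in\mathbb R^r$ and $s\ge\|u\|^2$, let
$$h(u,s)=\max_{\|t\|^2\le\epsilon}\Big\{2\langle t,u\rangle-\|t\|^2-\frac{\|t\|^2}\epsilon\left(s-2\langle t,u\rangle+\|t\|^2\right)\Big\}.$$
This is a maximum of affine functions of $(u,s)$, so it is convex. Taking $t=0$ shows that $h\ge0$. The last parenthesis is at least $\|u-t\|^2$, so $h\le\|u\|^2$. For the same reason, with $z=\|t\|\|u-t\|$, the expression in braces is at most $\|t\|^2+2z-z^2/\epsilon\le2\epsilon$. Define
$$\tilde V_A(Y)=\frac12\max_{Z,\ W\succeq Z^TZ}\Big\{2\langle Y,Z\rangle-w^2\,\mathrm{tr}W-\sum_ih(Za_i,a_i^TWa_i)\Big\}.\tag{8}$$
Inserting a row lowers $\tilde V_A$ by an amount in $[0,\epsilon]$. Taking $W=Z^TZ$ shows that $\tilde V_A\ge\frac12q_A$.

Problem (8) maximizes a concave function over a convex set, and its optimum has $\mathrm{tr}W\le4\|Y\|_F^2/w^4$. Evaluating $h$ amounts to maximizing a univariate quartic, since $t$ can be taken parallel to $u$. So the ellipsoid method computes a value $\hat V_A\in[\tilde V_A,\tilde V_A+\epsilon]$ in polynomial time.

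Run Algorithm 2 with the new $w$ and with $\hat V_A$ in place of $V_A$. The difference $\hat V_A-\hat V_{A^+}$ always lies in $[-\epsilon,2\epsilon]$, so the algorithm is $3\epsilon$-private.

For utility, use the notation of Claim 3.2 with $\delta=1/2$. The derivation of (6) holds for every $w$. Each $a_i$ lies in the row space of $A$, so $\ell_i\le1/(\sigma_{\min}^2+w^2)$. Hence, with probability at least $1/2$,
$$\max_i\|t_i\|^2\le\epsilon\qquad\text{and}\qquad\sum_i\|t_i\|^2a_ia_i^T\preceq30\kappa rI=\epsilon w^2I .$$
On this event, bound the $i$-th value of $h$ in (8) from below by choosing $t=t_i$. Put $W'=W-Z^TZ+(Z-Z_*)^T(Z-Z_*)\succeq0$. Since $Y=w^2Z_*+\sum_it_ia_i^T$ and $q_A(Y)=w^2\|Z_*\|_F^2+\sum_i\|t_i\|^2$, the expression in braces in (8) is at most
$$q_A(Y)-\Big\langle W',\ w^2I-\frac1\epsilon\sum_i\|t_i\|^2a_ia_i^T\Big\rangle\le q_A(Y).$$
So each round accepts with probability at least $e^{-\epsilon}/2\ge1/6$. The proof of Theorem 4.2 now applies with $6p_A$ in place of $2p_A$. $\square$

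### 4.3 Lower Bounds

Here the published summary is any finite string, of unrestricted length. This includes Algorithm 2 once $\tilde C$ is rounded to a fine grid. The first bound uses the neighbor relation of [BBDS12], in which one row moves by at most one unit. A move is a deletion followed by an insertion, so up to a constant factor the bound also holds for our relation.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds. Let $\eta,\nu\le c$, $B\ge1$ and $k=\ln(1/\nu)/\eta^2$, and let $n\ge k^2/\epsilon$ and $d\ge B^2k^4$. Consider an algorithm on $n\times d$ matrices with rows of norm at most $B$ that is $\epsilon$-private with respect to unit moves. If it is an $(\eta,\tau,\nu)$-approximation, then*
$$\tau\ge c\,\frac{B^2\ln(1/\nu)}{\epsilon\eta}.$$

**Theorem 4.5.** *There is an absolute constant $c>0$ such that the following holds for $\nu\le c$ and $d\ge1/c$. If the output distribution of an $\epsilon$-private algorithm depends only on $A^TA$, and the algorithm is a $(1/2,\tau,\nu)$-approximation on inputs with at most $n$ rows, then $\tau\ge\frac18\min\{n,\lfloor\sqrt d/\epsilon\rfloor\}$.*

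*Proof of Theorem 4.4.* Let $m$ be the largest even integer not exceeding $k/23^2$, and let $T=\lfloor c_0m/(24\epsilon)\rfloor$. Both are large when $c$ is small. It suffices to derive a contradiction from $\tau\le\eta TB^2$.

*A packing.* Since $m$ is even, the map $W\mapsto-W$ preserves $SO(m)$. So at least half of $SO(m)$ has nonpositive trace, and thus lies at Frobenius distance at least $\sqrt{2m}$ from $I$. By concentration, a ball of radius $\sqrt m$ has measure at most $2e^{-c_0m^2/6}$. Hence there are $W_1,\dots,W_J\in SO(m)$ at pairwise distance at least $\sqrt m$, with $J\ge\frac12e^{c_0m^2/6}$.

Let $U_j$ be the $d\times m$ matrix that stacks $I_m/\sqrt2$, $W_j/\sqrt2$ and zeros. Its columns are orthonormal. For a unit vector $x=(x_1,x_2,0)$ with $x_1,x_2\in\mathbb R^m$, we have $\|U_j^Tx\|^2=\frac12+x_2^TW_jx_1$.

*Random queries separate the packing.* Let $(x_1,x_2)=g/\|g\|$ for a standard Gaussian $g=(g_1,g_2)$. Let $D=W_j-W_l$ with $j\ne l$. The variable $\|Dg_1\|^2$ has mean $\|D\|_F^2\ge m$ and variance at most $8\|D\|_F^2$. So it is at least $m/2$ with probability at least $1/2$. Given $g_1$, the variable $g_2^TDg_1$ is $\mathcal N(0,\|Dg_1\|^2)$. Also $\|g\|^2\le4m$ except with probability $2e^{-m/4}$. Since $16\eta m/\sqrt{m/2}\le\sqrt{\ln(1/\nu)}$, for small $c$ we get
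$$\Pr\left[|x_2^TDx_1|>4\eta\right]\ge\tfrac12\Pr\left[|\mathcal N(0,1)|>\sqrt{\ln(1/\nu)}\right]-2e^{-m/4}>4\nu.\tag{9}$$

*The databases.* For $O\in SO(d)$, let $A_{O,j}$ contain $T$ copies of each column of $BOU_j$, padded with zero rows. Let $P_{O,j}$ be the output distribution on this input. Let $\mathcal E_{O,j}$ be the set of outputs for which
$$\left|\hat\Phi(Ox)-TB^2\|U_j^Tx\|^2\right|\le2\eta TB^2$$
holds for all but a $2\nu$ fraction of the random queries $x$. Markov's inequality gives $P_{O,j}(\mathcal E_{O,j})\ge1/2$. By (9), for each $O$ the sets $\mathcal E_{O,1},\dots,\mathcal E_{O,J}$ are disjoint.

At most $Tm(1+B\|O-O'\|_F)$ unit moves turn $A_{O,j}$ into $A_{O',j}$, and $\epsilon TmB\le\sqrt d$. So Fact 2.3 applies with $b=\epsilon Tm$ and yields
$$\tfrac14\le Ke^{2\epsilon Tm}\,\mathbb E_O\bar P(\mathcal E_{O,j}).$$
The mixture $\bar P$ is the same for all $j$, because $OU_j$ is a uniformly random orthonormal frame. Summing over $j$ gives $J\le4Ke^{c_0m^2/12}$, a contradiction for large $m$. $\square$

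*Proof of Theorem 4.5.* Let $T=\min\{n,\lfloor\sqrt d/\epsilon\rfloor\}$ and suppose that $\tau<T/8$. Let $P_O$ be the output distribution on $T$ copies of $v=Oe_1$.

For $v'=O'e_1$, the matrix $T(vv^T-v'v'^T)$ is a difference of two positive semidefinite matrices, each of rank at most one and trace at most $T\|v-v'\|$. So adding $\lceil T\|v-v'\|\rceil$ suitable rows to each database makes the two Gram matrices equal. Therefore $P_O\le e^{2+2\sqrt d\|O-O'\|_F}P_{O'}$.

Let $\mathcal E_O$ be the event $\hat\Phi(v)\ge T/4$. Accuracy gives $P_O(\mathcal E_O)\ge1/2$. For an independent uniform $v'$, we have $\langle v,v'\rangle^2\le1/16$ except with probability $16/d$. In that case, an accurate answer to the query $v$ on $T$ copies of $v'$ is below $T/4$. So $\mathbb E_O\bar P(\mathcal E_O)\le\nu+16/d$. Fact 2.3 gives $1/4\le Ke^4(\nu+16/d)$, which is false for small $c$. $\square$

### 4.4 Comparison with Other Algorithms

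Table 1 compares non-interactive algorithms on one fixed query, for rows in the unit ball and small constant $\nu$.

| Method | $\delta=0$? | Additive error | Multiplicative error? | Tractable? |
|---|---|---|---|---|
| JL [BBDS12] | No | $\tilde O(\ln^3(1/\delta)/(\epsilon^2\eta))$ | Yes | Yes |
| Gaussian noise [DTTZ14] | No | $O(\sqrt{\ln(1/\delta)}/\epsilon)$ | No | Yes |
| Nuclear-norm noise [dN25, dNM26] | Yes | $O(\sqrt d/\epsilon)$ | No | Yes |
| Any function of $A^TA$ (Theorem 4.5) | Yes | $\Omega(\min\{n,\sqrt d/\epsilon\})$ | Allowed | n/a |
| **This paper** | Yes | $O((1/\eta+\sqrt{\ln n})/\epsilon)$ | Yes | If well conditioned |

*Table 1: Algorithms for directional variance queries.*

The third row follows from the Frobenius error $O(d^{3/2}/\epsilon)$ proved in those papers and the rotation invariance of their noise. Their algorithms also control all directions at once, which ours does not. By a union bound, ours answers any $k\ge n$ predetermined queries with additive error $O(\log k/(\epsilon\eta))$.

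Algorithm 1 is itself a function of $A^TA$. Algorithm 2 avoids Theorem 4.5 only because its rejection step looks at the individual rows.

## 5 Discussion and Open Problems

**Running time.** Algorithm 1 is efficient, so Theorem 3.1 comes at no computational cost. For $\delta=0$, we reach the optimal error in polynomial time only on well-conditioned inputs. Can this be done for all inputs?

**The dependence on $n$.** Theorems 4.2 and 4.4 match whenever $\eta^2\ln n=O(\ln(1/\nu))$. For constant $\eta$ and $\nu$, a gap of $\sqrt{\ln n}$ remains. Section 3.2 shows that $\ln n$ cannot be dropped from Theorem 3.1, but an algorithm that departs further from the Gaussian sketch might avoid it.

**Other versions of JL.** Our proof uses the explicit Gaussian density. We do not know whether sparse or fast transforms satisfy an analogue of Theorem 3.1.

## A Facts about Gaussians and Rotations

**Proving Fact 2.1.** Let $\theta_i\in[0,1]$ be the eigenvalues of $N$. Then
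$$\mathbb E\,e^{g^TNg/4}=\prod_i(1-\theta_i/2)^{-1/2}\le e^{\mathrm{tr}N/2},$$
and Markov's inequality gives the claim. $\square$

**Proving Fact 2.2.** Let $\Delta$ be the maximum. Put $H=(I+\frac\mu\lambda\Gamma\Gamma^T)^{-1}$ and $y=\mu\Gamma z_0$. Completing the square and solving the resulting ridge regression gives
$$\mu\Delta=\|g\|^2-(g-y)^TH(g-y)=g^T(I-H)g+2\langle g,Hy\rangle-y^THy .$$
We have $0\preceq I-H\preceq I$ and $\mathrm{tr}(I-H)\le\frac\mu\lambda\|\Gamma\|_F^2$. By Fact 2.1, the first term is at most $\frac{2\mu}\lambda\|\Gamma\|_F^2+4s$, except with probability $e^{-s}$.

Since $H^2\preceq H$, the other two terms sum to at most $\xi=2\langle g,Hy\rangle-\|Hy\|^2$. As $\mathbb E\,e^{\xi/2}=1$, we have $\xi\le2s$ except with probability $e^{-s}$. Adding the two bounds and dividing by $\mu$ proves the fact. $\square$

**Proving Fact 2.3.** Fix an output $o$. By Markov's inequality, the set $\{O:P_O(o)\le2\bar P(o)\}$ has measure at least $1/2$. Let $\rho(O)$ be the distance from $O$ to this set. The hypothesis gives
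$$P_O(o)\le2\bar P(o)\,e^{b+2\sqrt d\rho(O)}.$$
By concentration, $\mathbb E_Oe^{4\sqrt d\rho(O)}$ is bounded by an absolute constant. Hence $\mathbb E_OP_O(o)^2\le Ke^{2b}\bar P(o)^2$. Outputs with $\bar P(o)=0$ have $P_O(o)=0$ and can be ignored. By Cauchy-Schwarz,
$$\left(\mathbb E_OP_O(\mathcal E_O)\right)^2\le\Big(\mathbb E_O\sum_o\frac{P_O(o)^2}{\bar P(o)}\Big)\,\mathbb E_O\bar P(\mathcal E_O)\le Ke^{2b}\,\mathbb E_O\bar P(\mathcal E_O).\qquad\square$$
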